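\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ep}{\varepsilon}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newenvironment{pf}[1]{\par\medskip\noindent{\it #1:}\ }{\hfill$\square$\par\medskip}

\begin{document}
\title{Triangle states and stochastic symmetry breaking in the Gaussian Potts-Hopfield model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

This paper determines the equilibrium states of the mean-field $q$-state Potts model with a fixed number $m\ge2$ of Gaussian Hopfield patterns, at all temperatures if $q=3$ and at low temperatures if $q\ge4$. The law of the disorder is invariant under $O(m)$, but a given realization is not. For Ising spins, Bovier, van Enter and Niederhauser \cite{BvEN} showed that a large system therefore selects one pair of states out of a continuum, and that the pair keeps changing with the volume. This is chaotic size dependence in the sense of Newman and Stein \cite{NS}. Its statistics are recorded by the Aizenman-Wehr (AW) metastate \cite{AW}.

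Van Enter and Schaap \cite{vES} took up the Potts case. Their Theorem A.1, for $q=3$ and $m=2$, describes the limit by six \emph{two-colour states}: two colours have opposite overlaps $\pm y$ with the patterns, the third has overlap zero, and the direction of $y$ is uniform. For general $q$ they announce $q(q-1)$-tuples of the same kind. Their analysis takes place in a plane of such states, which is assumed to contain minima of the free energy. We show that for $q\ge3$ and $m\ge2$ a two-colour state with $y\neq0$ is never even a local minimum (Lemma \ref{mattis}). In the ordered phase their theorem thus does not describe the Gibbs measure of the full model, and it has to be corrected before it can be extended.

The correct objects are \emph{triangle states}, in which three overlap vectors form a centred equilateral triangle and all others vanish. For $m\ge2$ we prove that the minima of the free energy are exactly the triangle states of one particular radius, in two regimes:
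\begin{itemize}
\item for $q=3$, in the whole ordered phase $\beta>3$ (Theorem \ref{three});
\item for every $q\ge3$, when $\beta\ge C_m\ln q$, with $C_m$ independent of $q$ (Theorem \ref{low}).
\end{itemize}
Our main result, Theorem \ref{main}, then gives the metastate in both regimes. The Gibbs measure converges in law to an equal mixture of $q(q-1)(q-2)$ states, which belong to one uniformly rotated triangle. The same theorem shows that for \emph{all} $q$, $m$ and $\beta$ the disorder selects a single orbit of the colour permutations.

The order $\ln q$ is sharp, since the critical inverse temperature is asymptotic to $b_*\ln q$ with an explicit $b_*\approx4.94$. For large $q$ there is also an intermediate phase, in which the tuples do have $q(q-1)$ members, although these are not the states of \cite{vES}. The transition out of the disordered phase is continuous for $q=3,4$ and discontinuous for $q\ge5$. These facts make up Theorem \ref{trans}. At the remaining intermediate temperatures for $q\ge4$ we do not identify the minima, and our constant $C_m$ is not explicit.

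At zero temperature the variational problem is the propeller problem of Khot and Naor \cite{KN}. They solved it for three cells, and Heilman, Jagannath and Naor \cite{HJN} solved it in $\R^3$. Recent preprints of OpenAI \cite{OAI} and Heilman \cite{Hei} settle it in general, the latter with the case of equality. We use this result for the ground states and for $q\ge4$ in Theorem \ref{low}. What is added here is the exact solution at positive temperature. For $q=3$ it comes from a correlation inequality, and for general $q$ from estimates that are uniform in the number of colours. The selection of states by Gaussian free energy fluctuations follows the idea of \cite{BvEN}. Compare \cite{IK} for models with finitely many states and \cite{KK} for spins with a continuous symmetry. The effect of site disorder on the order of the Potts transition was studied earlier in \cite{vEHP}.

\section{Notations and definitions}

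The spins $\sigma_1,\dots,\sigma_N$ take values in the set of colours $\{1,\dots,q\}$. The disorder $\omega=(\xi_i)_{i\ge1}$ consists of independent standard Gaussian vectors in $\R^m$, and $\xi$ denotes one such vector. Unless stated otherwise, $q\ge3$ and $m\ge2$. The Hamiltonian and the overlaps are
\[
H_N=-\frac1{2N}\sum_{i,j=1}^N(\xi_i\cdot\xi_j)\,\delta(\sigma_i,\sigma_j)=-\frac N2\sum_{a=1}^q|M_a|^2,
\qquad M_a=\frac1N\sum_{i=1}^N\xi_i\,\delta(\sigma_i,a).
\]
Let $\mu_N\propto e^{-\beta H_N}$ be the Gibbs measure, extended by independent uniform spins at the sites $i>N$. Our $\beta$ is twice that of \cite{vES}. Let $\cL_N$ be the law of $M=(M_1,\dots,M_q)$ under $\mu_N$.

For $Y=(y_1,\dots,y_q)\in(\R^m)^q$ put $|Y|^2=\sum_a|y_a|^2$, $d_{ab}=|y_a-y_b|$ and
\[
f(Y,\xi)=\frac1\beta\ln\sum_ae^{\beta\xi\cdot y_a},\qquad
p_a=p_a(Y,\xi)=\frac{e^{\beta\xi\cdot y_a}}{\sum_be^{\beta\xi\cdot y_b}},
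\]
\[
\Phi(Y)=\E f(Y,\xi)-\tfrac12|Y|^2 .
\]
The free energy functional is $-\Phi$. We write $\cM=\cM(q,\beta)$ for the set of global maximizers of $\Phi$. It is nonempty and compact. It is invariant under $O(m)$, which acts on all entries at once, and under the group $S_q$ of permutations of the entries.

Fix unit vectors $u_1,u_2,u_3\in\R^m$ with sum zero, and let
\[
\Delta_r=(ru_1,ru_2,ru_3,0,\dots,0).
\]
The orbit $\cT_r$ of $\Delta_r$ under $O(m)\times S_q$ is the set of \emph{triangle states} of radius $r$. A \emph{two-colour state} is a permutation of $(y,-y,0,\dots,0)$ with $y\ne0$. Positive constants $c,C$ depend only on $m$ and may change from line to line.

\section{Ground states}

Since $\frac12|M|^2=\max_Y(M\cdot Y-\frac12|Y|^2)$, we have
\[
-\frac1N\min_\sigma H_N=\max_Y\Big\{\frac1N\sum_{i=1}^N\max_a\xi_i\cdot y_a-\frac12|Y|^2\Big\}.
\]
The zero-temperature version of $\Phi$ is therefore $\cE(Y)=\E\max_a\xi\cdot y_a-\frac12|Y|^2$. To treat all $q$ at once we use square-summable sequences $Y=(y_a)_{a\ge1}$ in $\R^m$, and we pad finite sequences with zeros. For $\theta\ge0$ define
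\[
\Psi_\theta(Y)=\E\max\{\theta,\ \sup_a\xi\cdot y_a\}-\tfrac12|Y|^2 .
\]
This is jointly continuous in $\theta$ and $Y\in\ell^2$. The parameter $\theta$ will be $(\ln q)/\beta$, the entropic gain of a spin that spreads over all colours.

\subsection{Ground states for $m$ patterns}

Put $r_\infty=\sqrt{3/(8\pi)}$. We quote the following result from \cite{OAI} and \cite[Theorem 1.1 and Remark 1.2]{Hei}.

\medskip\noindent{\bf Propeller theorem.} {\it Let $A_1,\dots,A_k$ be a measurable partition of $\R^m$, $m\ge2$, with moments $z_a=\E[\xi 1_{A_a}(\xi)]$. Then $\sum_a|z_a|^2\le9/(8\pi)$. Equality holds exactly when, up to null sets, rotation and relabelling, the partition consists of three planar sectors of angle $2\pi/3$ multiplied by $\R^{m-2}$. Their moments are $r_\infty u_1,r_\infty u_2,r_\infty u_3$.}

\begin{lemma}\label{ground}
The maximum of $\Psi_0$ is $9/(16\pi)$. Up to $O(m)$ and relabelling, it is attained only at $\Delta_{r_\infty}$.
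\end{lemma}

\begin{pf}{Proof}
We use the duality and merging arguments of \cite{KN}. Since $y_a\to0$, the supremum of the $\xi\cdot y_a$ is nonnegative, and it is attained when positive. Let $A_a$ be the set where it is positive and first attained at $a$, and let $Z=(z_a)$ be the moments of these sets. Then
\begin{equation}\label{dual}
\Psi_0(Y)=\tfrac12|Z|^2-\tfrac12|Z-Y|^2 .
\end{equation}
The propeller bound holds for countably many disjoint sets, as it holds for each finite subfamily. So $\Psi_0\le9/(16\pi)$, with equality at $\Delta_{r_\infty}$.

At any maximizer, $Y=Z$ and $|Z|^2=9/(8\pi)$. Merging $A_a$ and $A_b$ adds $2z_a\cdot z_b$ to $|Z|^2$, so $z_a\cdot z_b\le0$ for $a\ne b$. In $\R^m$ this leaves only finitely many nonzero $z_a$. Now apply the equality case to their cells together with the complement of their union.
\end{pf}

As $\cE\le\Psi_0$, with equality on triangle states, the maximizers of $\cE$ form the set $\cT_{r_\infty}$ for every $q\ge3$. Two-colour states reach only $\max_r(r\sqrt{2/\pi}-r^2)=8/(16\pi)$.

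\subsection{Ground states for many colours}

Let $g$ be a standard normal variable with density $\varphi$, and put
\[
\theta_*=\max_{t\in\R}\frac{\varphi(t)^2}{2\,\bP(g>t)},\qquad b_*=\frac1{\theta_*}\approx4.94 .
\]
The same half-space ratio occurs in \cite{OAI,Hei}. Its numerical value plays no role below.

\begin{lemma}\label{window}
For $\theta>\theta_*$ the only maximizer of $\Psi_\theta$ is $0$. There is a $\theta_1\in(0,\theta_*)$ such that for $\theta_1\le\theta<\theta_*$ every maximizer has exactly two nonzero entries, and these are distinct.
\end{lemma}

\begin{pf}{Proof}
Put $U_a=(\xi\cdot y_a-\theta)_+$ and $G(r)=\E(rg-\theta)_+-r^2/2$. For any $a\ne b$,
\begin{equation}\label{union}
\Psi_\theta(Y)-\theta=\E\sup_jU_j-\tfrac12|Y|^2\le\sum_jG(|y_j|)-\E\min(U_a,U_b).
\end{equation}
For $r>0$ we have $\E(rg-\theta)_+=\max_t\E[(rg-\theta)1_{g>t}]$, and hence
\[
G(r)=\max_t\Big\{\tfrac12\varphi(t)^2-\theta\,\bP(g>t)-\tfrac12(r-\varphi(t))^2\Big\}.
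\]
If $\theta>\theta_*$ this is negative, and the first claim follows.

Now let $\theta_*/2\le\theta<\theta_*$. Then $\eta=\max G$ satisfies $0<\eta\le\theta_*-\theta$. A single nonzero entry gives $\Psi_\theta\le\theta+\eta$, whereas two opposite entries can give $\theta+2\eta$. So a maximizer $Y$ has at least two nonzero entries. They are distinct, since deleting a repeated nonzero entry increases $\Psi_\theta$.

Deleting $y_a$ lowers $\Psi_\theta$ by at most $G(|y_a|)$, so $G(|y_a|)\ge0$. From $(x-\theta)_+\le x^4/\theta^3$ we get $G(r)\le3r^4/\theta^3-r^2/2$. Thus nonzero entries have length at least $r_0=(\theta_*^3/48)^{1/2}$. Also $\E\sup_jU_j\le|Y|$, so $|Y|\le2$, and there are at most $4/r_0^2$ nonzero entries.

If there are three or more, two of them, say $y_a$ and $y_b$, make an angle of at most $2\pi/3$. Then
\[
\E\min(U_a,U_b)\ge c_1:=\min\E\big(r_0\min(\xi\cdot e,\xi\cdot e')-\theta_*\big)_+>0,
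\]
where the outer minimum is over the compact set of pairs of unit vectors with $e\cdot e'\ge-\frac12$. By (\ref{union}), $0<4(\theta_*-\theta)/r_0^2-c_1$. This is false for $\theta$ close to $\theta_*$.
\end{pf}

\section{Positive temperatures}

Put $w_{ab}=\E[p_ap_b]$. Critical points of $\Phi$ satisfy the mean-field equations
\begin{equation}\label{mf}
y_a=\E[\xi p_a]=\beta\sum_bw_{ab}(y_a-y_b),
\end{equation}
where the second form comes from Gaussian integration by parts. In particular
\begin{equation}\label{sum}
\sum_ay_a=0,\qquad\sum_a|y_a|\le\E|\xi|\le\sqrt m .
\end{equation}
The second derivative in a direction $K=(k_a)$ is
\begin{equation}\label{hess}
D^2\Phi[K]=\beta\,\E\sum_{a<b}p_ap_b\,\big(\xi\cdot(k_a-k_b)\big)^2-|K|^2 .
\end{equation}
The sum in (\ref{hess}) is the variance of $\xi\cdot k_a$ when the colour $a$ has law $p$.

Let $L$ be the symmetric matrix of the form $s\mapsto\beta\sum_{a<b}w_{ab}(s_a-s_b)^2$ on $\R^q$. Equation (\ref{mf}) says that $L$ fixes the vector $(v\cdot y_a)_a$ for every $v\in\R^m$. If a unit vector $e$ is orthogonal to all $y_a$, then $\xi\cdot e$ is independent of $p$. Taking $k_a=s_ae$ in (\ref{hess}) shows that
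\begin{equation}\label{stab}
L\le I\quad\text{at every local maximizer whose entries do not span }\R^m .
\end{equation}
At $Y=0$ the Hessian has the eigenvalues $\beta/q-1$ and $-1$. Hence $0\notin\cM$ for $\beta>q$.

\begin{lemma}\label{mattis}
For $q\ge3$, $m\ge2$ and $\beta>0$, no two-colour state is a local maximizer of $\Phi$.
\end{lemma}

\begin{pf}{Proof}
Let $(y,-y,0,\dots,0)$ be critical, and put $S=2\cosh(\beta\xi\cdot y)+q-2$. For $a\ge3$, the symmetry $\xi\mapsto-\xi$ gives
\[
w_{1a}=w_{2a}=\E[S^{-2}\cosh(\beta\xi\cdot y)]>\E[S^{-2}]=w_{12}.
\]
By (\ref{mf}), $\beta(2w_{12}+(q-2)w_{13})=1$, so $\beta qw_{13}>1$. But $\beta qw_{13}$ is the eigenvalue of $L$ on $(q-2,q-2,-2,\dots,-2)$. Thus (\ref{stab}) fails.
\end{pf}

\subsection{Potts spins with three colours}

\begin{theorem}\label{three}
Let $q=3$ and $m\ge2$. If $\beta\le3$ then $\cM=\{0\}$. If $\beta>3$ then $\cM=\cT_r$, where $r$ is the unique positive solution of
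\begin{equation}\label{radius}
\E\,\frac{\sum_{a=1}^3e^{2\beta r\xi\cdot u_a}}{\big(\sum_{a=1}^3e^{\beta r\xi\cdot u_a}\big)^2}=1-\frac2\beta .
\end{equation}
\end{theorem}

The proof rests on a correlation inequality: longer sides of the triangle carry smaller weights.

\begin{lemma}\label{sign}
Let $q=3$. For every $Y$, the numbers $w_{12}-w_{13}$ and $d_{13}-d_{12}$ are both positive, both negative or both zero.
\end{lemma}

\begin{pf}{Proof of Lemma \ref{sign}}
We may assume $y_2\ne y_3$. Put
\[
u=\beta\xi\cdot(y_2-y_3),\qquad v=\beta\xi\cdot\big(y_1-\tfrac12(y_2+y_3)\big),
\]
and let $h(u)=\ln(2\cosh(u/2))>0$ and $\lambda(s)=e^s/(1+e^s)^2$. Then
\[
p_1(p_2-p_3)=\frac{2e^v\sinh(u/2)}{(e^v+2\cosh(u/2))^2}=\tanh(u/2)\,\lambda(v-h(u)).
\]
Gaussian regression gives $v=\gamma u+v'$, where $v'$ is a centred Gaussian variable (possibly zero) independent of $u$, and
\[
\gamma=\frac{d_{13}^2-d_{12}^2}{2d_{23}^2}.
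\]
The function $\lambda$ is even and strictly decreasing on $[0,\infty)$. So is $k(s)=\E\lambda(s+v')$. Indeed, if $v'$ has density $\rho$, then for $s>0$
\[
k'(s)=\int_0^\infty\lambda'(t)\big(\rho(t-s)-\rho(t+s)\big)\,dt<0 .
\]
Averaging over $v'$ and pairing $u$ with $-u$, we obtain
\[
w_{12}-w_{13}=\E\Big[1_{u>0}\tanh(u/2)\Big(k\big(h(u)-\gamma u\big)-k\big(h(u)+\gamma u\big)\Big)\Big].
\]
For $u>0$, the difference $|h(u)+\gamma u|-|h(u)-\gamma u|$ has the sign of $\gamma$. Hence so does the integrand.
\end{pf}

\begin{pf}{Proof of Theorem \ref{three}}
Let $0\ne Y\in\cM$. By (\ref{sum}) its entries span a line or a plane.

Suppose they span a line. Then the three distances are not all equal. By Lemma \ref{sign}, applied to all labellings, the $w_{ab}$ and the $d_{ab}^2$ are strictly oppositely ordered. Using (\ref{sum}), (\ref{mf}) and Chebyshev's sum inequality in turn,
\[
\frac13\sum_{a<b}d_{ab}^2=|Y|^2=\beta\sum_{a<b}w_{ab}d_{ab}^2<\frac\beta3\sum_{a<b}w_{ab}\sum_{a<b}d_{ab}^2 .
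\]
So $\operatorname{tr}L=2\beta\sum_{a<b}w_{ab}>2$. Since $L$ annihilates constant vectors, this contradicts (\ref{stab}).

The entries therefore span a plane, and $L$ fixes every vector in $\R^3$ with sum zero. This means that $\beta w_{ab}=\frac13$ for all $a\ne b$. By Lemma \ref{sign} the triangle is equilateral, so $Y\in\cT_r$ for some $r>0$. The identity $\E\sum_ap_a^2=1-2\sum_{a<b}w_{ab}$ gives (\ref{radius}).

The integrand in (\ref{radius}) is $e^{\psi(2r)-2\psi(r)}$, where $\psi(r)=\ln\sum_ae^{\beta r\xi\cdot u_a}$ is almost surely strictly convex. So the left side increases continuously and strictly from $\frac13$ to $1$. A positive solution exists exactly when $\beta>3$, and it is unique. Since $0\notin\cM$ for $\beta>3$, the theorem follows.
\end{pf}

\subsection{Potts spins with $q$ colours}

In the variables $X=\beta Y$ we have
\begin{equation}\label{scaled}
\beta\big(\Phi(Y)-\Phi(0)\big)=\E\ln\Big(\frac1q\sum_ae^{\xi\cdot x_a}\Big)-\frac{|X|^2}{2\beta}.
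\end{equation}
For fixed $X\ne0$ this is strictly increasing in $\beta$. For small $\beta$, $\Phi$ is strictly concave by (\ref{hess}). So there is a $\beta_c=\beta_c(q,m)\in(0,q]$ such that $\cM=\{0\}$ for $\beta<\beta_c$ and $0\notin\cM$ for $\beta>\beta_c$.

\begin{theorem}\label{low}
For each $m\ge2$ there is a $C_m<\infty$ such that $\cM=\cT_r$ whenever $q\ge3$ and $\beta\ge C_m\ln q$. Here $r=r(q,\beta)>0$ is the unique maximizer on $[0,\infty)$ of
\[
\Phi(\Delta_r)=\frac1\beta\,\E\ln\Big(q-3+\sum_{a=1}^3e^{\beta r\xi\cdot u_a}\Big)-\frac32r^2 .
\]
Moreover $r\to r_\infty$ as $(\ln q)/\beta\to0$.
\end{theorem}

\begin{theorem}\label{trans}
Fix $m\ge2$.
\begin{enumerate}
\item[(i)] For $q=3,4$ we have $\beta_c=q$, and $\max_{Y\in\cM}|Y|\to0$ as $\beta\downarrow\beta_c$.
\item[(ii)] For $q\ge5$ we have $\beta_c<q$, and $\min_{Y\in\cM}|Y|$ stays bounded away from zero as $\beta\downarrow\beta_c$.
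\item[(iii)] $\beta_c/\ln q\to b_*$ as $q\to\infty$.
\item[(iv)] There is a $b_1>b_*$ with the following property. If $b_*<b_0<b_1$, if $q$ is large enough in terms of $m$ and $b_0$, and if $b_0\ln q\le\beta\le b_1\ln q$, then every $Y\in\cM$ is a permutation of some $(y_1,y_2,y_0,\dots,y_0)$ with $y_0,y_1,y_2$ distinct. Its $S_q$-orbit thus has $q(q-1)$ elements.
\end{enumerate}
\end{theorem}

Two lemmas prepare the proofs. The first locates the maximizers approximately. The second shows that rarely used colours have exactly equal overlaps.

\begin{lemma}\label{limit}
Suppose $\beta_n\to\infty$ and $\theta_n=(\ln q_n)/\beta_n\to\theta\in[0,\infty)$. Let $Y^n\in\cM(q_n,\beta_n)$, with entries ordered by decreasing length. Then a subsequence of $(Y^n)$ converges in $\ell^2$ to a maximizer of $\Psi_\theta$.
\end{lemma}

\begin{lemma}\label{collapse}
There are $q_0,c_0>0$, depending only on $m$, such that the following holds. Let $Y$ solve (\ref{mf}), let $J$ be a nonempty set of colours, and put $\ep=\max_{a\in J}|y_a|$ and $\theta=(\ln q)/\beta$. The $y_a$ with $a\in J$ all coincide under either of these conditions:
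\begin{enumerate}
\item[(a)] $\beta\,\E[|\xi|^2p_a]<1$ for all $a\in J$;
\item[(b)] $q\ge q_0$, $|J|\ge q-3$, $\beta\le(\ln q)^3$ and $\ep^3\le c_0\theta^4$.
\end{enumerate}
\end{lemma}

\begin{pf}{Proof of Lemma \ref{limit}}
By (\ref{sum}), $|y_a^n|\le\sqrt m/a$. So a subsequence converges in $\ell^2$, say to $Y$. For any $k$, the colours $a>k$ contribute at most $q_ne^{\beta_n|\xi|\sqrt m/k}$ to the sum in $f$. Hence
\[
\Phi(Y^n)\le\Psi_{\theta_n}(Y^n)+\frac mk+\frac{\ln(k+1)}{\beta_n},
\]
and $\limsup\Phi(Y^n)\le\Psi_\theta(Y)$.

If $\theta=0$, then $\Phi(Y^n)\ge\Phi(\Delta_{r_\infty})\ge\max\Psi_0$ by Lemma \ref{ground}, and we are done. If $\theta>0$, then $q_n\to\infty$. For $Y'$ supported on the first $k$ colours and $n$ large,
\[
f(Y',\xi)\ge\max\Big\{\frac{\ln(q_n-k)}{\beta_n},\ \max_{a\le k}\xi\cdot y_a'\Big\}.
\]
Thus $\liminf\Phi(Y^n)\ge\Psi_\theta(Y')$. Such $Y'$ are dense in $\ell^2$, so $Y$ is a maximizer.
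\end{pf}

\begin{pf}{Proof of Lemma \ref{collapse}}
Since $p_a-p_b=(p_a+p_b)\tanh(\beta\xi\cdot(y_a-y_b)/2)$, equation (\ref{mf}) gives
\[
d_{ab}\le\tfrac\beta2\,\E[|\xi|^2(p_a+p_b)]\,d_{ab}.
\]
This settles case (a).

In case (b), let $a\in J$. Then $p_a\le e^{2\beta\ep|\xi|}/(q-3)$. Where $4\ep|\xi|\le\theta$ this is at most $q^{1/2}/(q-3)$. Elsewhere $p_a\le1\le(4\ep|\xi|/\theta)^4$. With $c_0=1/(2C)$ we get
\[
|y_a|\le\E[(1+|\xi|^2)p_a]\le Cq^{-1/2}+C(\ep/\theta)^4\le Cq^{-1/2}+\ep/2 .
\]
Maximizing over $a\in J$ gives $\ep\le2Cq^{-1/2}$. Inserting this in the same chain gives $\beta\,\E[|\xi|^2p_a]\le2Cq^{-1/2}(\ln q)^3$. So (a) holds for large $q$.
\end{pf}

\begin{pf}{Proof of Theorem \ref{low}}
We must prove the claims for small $\theta=(\ln q)/\beta$. Note that $1/\beta\le\theta$. By Lemmas \ref{limit} and \ref{ground}, every $Y\in\cM$ satisfies, after relabelling and an orthogonal map,
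\begin{equation}\label{near}
|Y-\Delta_{r_\infty}|=o(1)\qquad\text{as }\theta\to0,
\end{equation}
uniformly in $q$, $\beta$ and $Y$. Together with Theorem \ref{three} this settles $q=3$, so let $q\ge4$.

Write $p_0=\sum_{a>3}p_a$. Let $V$ be the plane spanned by $y_1-y_3$ and $y_2-y_3$. Split $\xi=\xi_V+\xi_\perp$ into its independent components in $V$ and $V^\perp$. We shall twice use that $1+|x|^2$ times the Gaussian density on $V$ is bounded.

\medskip\noindent{\it Step 1: the overlaps $y_4,\dots,y_q$ coincide.}
Let $\bar y=\frac13(y_1+y_2+y_3)$, $\ep=\max_{a>3}|y_a|$ and $\rho=\ep+|\bar y|$. By (\ref{near}), $\rho=o(1)$, and the triangle contains a disc of radius $c$ about $\bar y$. Thus $\max_{a\le3}\xi\cdot(y_a-\bar y)\ge c|\xi_V|$. Once $\rho\le c/2$ it follows that
\[
p_0\le\min\big\{1,\ e^{\beta(\tau-c|\xi_V|/2)}\big\},\qquad\tau=\theta+\rho|\xi_\perp| .
\]
The Lebesgue integral of the right side over $\xi_V\in V$ is at most $C(\tau+1/\beta)^2$. Averaging over $\xi_\perp$ gives
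\[
\E[(1+|\xi|^2)p_0]\le C(\theta+\rho)^2 .
\]
By (\ref{mf}) and (\ref{sum}), both $\ep$ and $3|\bar y|$ are at most $\E[|\xi|p_0]$. So $\rho\le C(\theta+\rho)^2$. Since $\rho=o(1)$, we conclude that
\[
\ep\le\rho\le C\theta^2,\qquad\E[|\xi|^2p_0]\le C\theta^2 .
\]
If $\beta>(\ln q)^3$, then $\beta\theta^2\le\beta^{-1/3}\le\theta^{1/3}$, and Lemma \ref{collapse}(a) applies to $J=\{4,\dots,q\}$. Otherwise $(\ln q)^2\ge1/\theta$, so $q$ is large. As $\ep^3/\theta^4\le C\theta^2$, Lemma \ref{collapse}(b) then applies. In both cases $y_4=\dots=y_q=:y_0$ for small $\theta$.

\medskip\noindent{\it Step 2: comparison with three colours.}
Let $\hat\Phi(y_0,y_1,y_2,y_3)=\Phi(y_1,y_2,y_3,y_0,\dots,y_0)$. We bound its Hessian at an arbitrary point of the ball $B\subset(\R^m)^4$ of small radius $s$ about
\[
T=(0,r_\infty u_1,r_\infty u_2,r_\infty u_3).
\]
Let $\Phi_3$ denote $\Phi$ for three colours at the same $\beta$. In (\ref{hess}), decompose the variance according to whether the colour is one of the first three. For $K=(k_0,k_1,k_2,k_3)$ and $K'=(k_1,k_2,k_3)$ this gives
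\begin{equation}\label{compare}
D^2\hat\Phi[K]\le D^2\Phi_3[K']-|k_0|^2+4\beta\,\E[|\xi|^2p_0(1-p_0)]\,|K|^2 .
\end{equation}

Let $y_0'$ be the projection of $y_0$ on the affine plane through $y_1,y_2,y_3$. Put
\[
h(\xi_V)=\max_{1\le a\le3}\xi\cdot(y_a-y_0'),\qquad\tau'=\frac{\ln(q-3)}\beta+\xi_\perp\cdot(y_0-y_0').
\]
The odds $p_0/(1-p_0)$ lie between $\frac13e^{\beta(\tau'-h)}$ and $e^{\beta(\tau'-h)}$. Hence $p_0(1-p_0)\le3e^{-\beta|h-\tau'|}$. The function $h$ is positively homogeneous, and $h(x)\ge c|x|$ on $V$. So the set $\{h\le t\}$ has area $\alpha t^2$ for some $\alpha\le C$, and
\[
\beta\int_Ve^{-\beta|h(x)-\tau'|}\,dx=2\alpha\beta\int_0^\infty te^{-\beta|t-\tau'|}\,dt\le4\alpha\Big(|\tau'|+\frac1\beta\Big).
\]
Since $|y_0-y_0'|\le Cs$, the last term of (\ref{compare}) is at most $C(\theta+s)|K|^2$.

\medskip\noindent{\it Step 3: strict concavity across the orbit.}
Let $\cE_3$ denote $\cE$ for three colours. The range of three numbers is half the sum of their mutual distances. With the symmetry $\xi\mapsto-\xi$, this gives $\E\max_{a\le3}\xi\cdot y_a=(8\pi)^{-1/2}\sum_{a<b\le3}d_{ab}$. Therefore
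\begin{equation}\label{e3}
\cE_3=\frac9{16\pi}-\frac16\sum_{1\le a<b\le3}\big(d_{ab}-\sqrt3\,r_\infty\big)^2-\frac16|y_1+y_2+y_3|^2 .
\end{equation}
The difference $\Phi_3-\cE_3$ is the expectation of a function of the pair $(\xi\cdot(y_1-y_3),\,\xi\cdot(y_2-y_3))$. This function is bounded by $(\ln3)/\beta$ and does not otherwise depend on $Y$. On $B$ the pair has a nondegenerate Gaussian density, whose first two derivatives in $Y$ are bounded in $L^1(\R^2)$. Differentiating the density gives $\|D^2\Phi_3-D^2\cE_3\|\le C/\beta$ on $B$.

By (\ref{e3}), the form $D^2\cE_3[K']-|k_0|^2$ is nonpositive at $T$. It vanishes exactly when
\[
k_0=0,\qquad k_1+k_2+k_3=0,\qquad(u_a-u_b)\cdot(k_a-k_b)=0\quad(1\le a<b\le3).
\]
In that case $u_a\mapsto k_a$ defines a linear map $A$ on the plane of the $u_a$. The form $x\cdot Ax$ vanishes in three directions, hence on the whole plane, so $A$ extends to an antisymmetric matrix. Thus the null space is $\cN=\{AT:A\text{ antisymmetric}\}$, and the form is negative definite on $\cN^\perp$. Note that $T\in\cN^\perp$.

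Now fix $s$ small enough. By continuity of $D^2\cE_3$ and Step 2, $\hat\Phi$ is strictly concave on $B\cap\cN^\perp$ for all small $\theta$, uniformly in $q$.

\medskip\noindent{\it Step 4: conclusion.}
By Step 1, a maximizer of $\Phi$ gives a maximizer $\hat Y$ of $\hat\Phi$. Replace it by a point of its $O(m)$-orbit closest to $T$. Then $\hat Y\in B$ by (\ref{near}). Differentiating $|e^{tA}\hat Y-T|^2$ at $t=0$ shows that $\hat Y\in\cN^\perp$. By Step 3 there is only one maximizer in $B\cap\cN^\perp$. So $\cM$ is a single orbit of $O(m)\times S_q$.

Every element of $O(m)\times S_3$ that fixes $T$ preserves $\hat\Phi$ and $B\cap\cN^\perp$, and hence fixes $\hat Y$. Reflection through the plane of the $u_a$ shows that all entries of $\hat Y$ lie in that plane. The six symmetries of the triangle then give $y_0=0$ and $y_a=ru_a$. Thus $\cM=\cT_r$, and $r\to r_\infty$ by (\ref{near}). Any $r'\ge0$ maximizing $\Phi(\Delta_{r'})$ has $\Delta_{r'}\in\cM$, so it equals $r$.
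\end{pf}

\begin{pf}{Proof of Theorem \ref{trans}}
(i) Maximizers are bounded by (\ref{sum}), and their limit points as $\beta\downarrow q$ are maximizers at $\beta=q$. So it suffices to show that $\cM=\{0\}$ at $\beta=q$. For $q=3$ this is in Theorem \ref{three}.

Let $0\ne z\in\R^4$ have sum zero. Let $D=z_a-z_b$ for independent uniform colours $a,b$, and write $\langle\cdot\rangle$ for the average over these colours. Then $v:=\langle D^2\rangle=|z|^2/2$ and $D^2\le4v$. Since $z_a^2\le\frac34|z|^2$,
\[
\langle D^4\rangle=\tfrac12\sum_az_a^4+\tfrac38|z|^4\le3v^2 .
\]
For $k\ge3$ we get $\langle D^{2k}\rangle\le3\cdot4^{k-2}v^k<(2k-1)!!\,v^k$. Hence
\[
\Big(\frac14\sum_ae^{z_a}\Big)\Big(\frac14\sum_ae^{-z_a}\Big)=\langle\cosh D\rangle<e^{v/2}=e^{|z|^2/4}.
\]
Put $z_a=\xi\cdot x_a$, take logarithms and use the symmetry $\xi\mapsto-\xi$. This shows that (\ref{scaled}) is negative at $\beta=4$ for every $X\ne0$ with sum zero. By (\ref{sum}), $\cM=\{0\}$.

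(ii) Take $x_a=t(\delta(a,1)-1/q)e$ with $|e|=1$, and let $\alpha=2(q-1)/q^2$. After symmetrizing in $g=\xi\cdot e$, the value of (\ref{scaled}) at $\beta=q$ is
\[
\tfrac12\E\ln\big(1+\alpha(\cosh(tg)-1)\big)-\frac{\alpha t^2}4=\frac{\alpha(1-3\alpha)}{16}\,t^4+O(t^6).
\]
For $q\ge5$ we have $\alpha<\frac13$, so this is positive for small $t\ne0$. It stays positive for slightly smaller $\beta$, so $\beta_c<q$. The Hessian at $0$ is then negative definite at $\beta_c$. Hence, for $\beta$ near $\beta_c$, a fixed ball about $0$ contains no other critical point. As $0\notin\cM$ for $\beta>\beta_c$, the claim follows.

(iv) Put $b_1=1/\theta_1$. If the claim fails along a sequence $q\to\infty$, we may assume that $(\ln q)/\beta$ converges in $[\theta_1,1/b_0]$. By Lemmas \ref{limit} and \ref{window}, along a further subsequence $y_1$ and $y_2$ have distinct nonzero limits and $\max_{a\ge3}|y_a|\to0$. Lemma \ref{collapse}(b) now gives $y_3=\dots=y_q$, a contradiction.

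(iii) By (iv), $\limsup\beta_c/\ln q\le b_*$. If $\beta=b\ln q$ with $0<b<b_*$, then Lemmas \ref{limit} and \ref{window} show that all maximizers tend to $0$. By Lemma \ref{collapse}(b) their entries coincide for large $q$, and by (\ref{sum}) they vanish. Hence $\liminf\beta_c/\ln q\ge b_*$.
\end{pf}

\appendix
\section{Stochastic symmetry breaking for all $q$}

We now pass from $\cM$ to the Gibbs measures. Here $q\ge2$, $m\ge1$ and $0<\beta<\infty$ are arbitrary, and they stay fixed as $N\to\infty$. Spaces of measures carry the weak topology. For $Y\in\cM$ define
\[
\cL[Y]=\frac1{q!}\sum_{\pi\in S_q}\delta_{\pi Y},\qquad
\mu[Y,\omega]=\frac1{q!}\sum_{\pi\in S_q}\ \bigotimes_{i\ge1}p(\pi Y,\xi_i).
\]
Both depend only on the $S_q$-orbit of $Y$. Let $W$ be the continuous centred Gaussian process, independent of $\omega$, with covariance
\[
\E[W(Y)W(Y')]=\operatorname{Cov}\big(f(Y,\xi),f(Y',\xi)\big).
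\]

\begin{theorem}\label{main}
\begin{enumerate}
\item[(i)] Almost surely the maximizers of $W$ on $\cM$ form a single orbit $S_qY^*$, and
\[
(\omega,\cL_N,\mu_N)\stackrel{\mathcal D}{\longrightarrow}\big(\omega,\cL[Y^*],\mu[Y^*,\omega]\big).
\]
So the AW-metastate, the conditional law of the limiting state given $\omega$, is the image of the law of this orbit under $Y\mapsto\mu[Y,\omega]$.
\item[(ii)] Let $m\ge2$. Suppose that $q=3$ and $\beta>3$, or that $q\ge3$ and $\beta\ge C_m\ln q$. Let $r$ be as in Theorem \ref{three} or \ref{low}. Then one can take $Y^*=O\Delta_r$, where $O$ is Haar distributed on $O(m)$ and independent of $\omega$. For almost every $\omega$, each $\mu[Y,\omega]$ with $Y\in\cT_r$ is an equal mixture of $q(q-1)(q-2)$ distinct product states, and each is a limit point of $(\mu_N)$.
\end{enumerate}
\end{theorem}

In the case $q=3$, $m=2$ of \cite{vES}, with $\beta>3$, the limit of $\cL_N$ is thus uniform on the six labellings of the triangle $\{re^{i(\vartheta+2\pi k/3)}:k=0,1,2\}$, where $\vartheta$ is uniform on $[0,2\pi/3)$.

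The proof uses two lemmas. Let $B=\{|Y|\le8\sqrt m\}$, which contains $\cM$ in its interior, and put
\[
W_N(Y)=\frac1{\sqrt N}\sum_{i=1}^N\big(f(Y,\xi_i)-\E f(Y,\xi)\big).
\]

\begin{lemma}\label{clt}
With $W_N$ regarded as an element of $C(B)$, the pair $(\omega,W_N)$ converges in law to $(\omega,W)$. Almost surely $W$ attains its maximum over $\cM$ on exactly one $S_q$-orbit.
\end{lemma}

\begin{lemma}\label{laplace}
Let $v_N\in C(B)$ be $S_q$-invariant and converge uniformly to $v$. Suppose that the maximizers of $v$ on $\cM$ form one orbit $S_qY^*$. Then the probability measures on $B$ with densities proportional to $\exp\{\beta(N\Phi+\sqrt Nv_N)\}$ converge to $\cL[Y^*]$.
\end{lemma}

\begin{pf}{Proof of Lemma \ref{clt}}
We have
\begin{equation}\label{lip}
|f(Y,\xi)-f(Y',\xi)|\le|\xi|\,|Y-Y'|,\qquad f(0,\xi)=(\ln q)/\beta .
\end{equation}
A family of square-integrable functions, indexed by a bounded Euclidean set and Lipschitz in the index with a square-integrable constant, satisfies the uniform central limit theorem \cite[Theorem 19.5 and Example 19.7]{vdV}. So $W$ has a continuous version and $W_N\to W$ in law. Dropping the first $k$ summands changes $W_N$ uniformly by $O(N^{-1/2})$ and makes it independent of $\xi_1,\dots,\xi_k$. This gives the joint convergence.

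Next we use \cite[Lemma 2.6]{KP}: a Gaussian process with continuous paths on a $\sigma$-compact metric space, whose increments between distinct points all have nonzero variance, almost surely attains its supremum at no more than one point. We apply this on the compact space $\cM/S_q$. If $W(Y)-W(Y')$ has variance zero, then $f(Y,\cdot)-f(Y',\cdot)$ is constant, and the constant is $0$ by (\ref{lip}). So $\sum_ae^{\beta x\cdot y_a}=\sum_ae^{\beta x\cdot y_a'}$ for all $x$. Distinct exponentials are linearly independent, so $Y'\in S_qY$.
\end{pf}

\begin{pf}{Proof of Lemma \ref{laplace}}
Subtracting constants, we may assume that $\max\Phi=0$ and $v(Y^*)=0$. Let $U$ be an open neighbourhood of the orbit. By compactness there is an $\eta>0$ such that $v<-2\eta$ on an open neighbourhood $U'$ of $\cM\setminus U$. On $B\setminus(U\cup U')$ the function $\Phi$ is bounded above by a negative constant. For large $N$ we therefore have $N\Phi+\sqrt Nv_N\le-\eta\sqrt N$ on all of $B\setminus U$.

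Within distance $1/N$ of $Y^*$ the same expression is $o(\sqrt N)$. Hence the normalizing integral is at least $cN^{-mq}e^{-o(\sqrt N)}$, and the mass of $B\setminus U$ tends to zero. Every limit measure is thus carried by the orbit. It is $S_q$-invariant, so it equals $\cL[Y^*]$.
\end{pf}

\begin{pf}{Proof of Theorem \ref{main}}
(i) As in \cite{BvEN} we use the Hubbard-Stratonovich transformation. Let $Y$ be the sum of $M$ and an independent centred Gaussian vector with covariance $(\beta N)^{-1}I$, and let $\nu_N$ be its law given $\omega$. The bounded-Lipschitz distance $d(\nu_N,\cL_N)$ is at most $(mq/(\beta N))^{1/2}$. The joint density of $(\sigma,Y)$ is proportional to
\[
\exp\Big\{\beta\sum_{i=1}^N\xi_i\cdot y_{\sigma_i}-\frac{\beta N}2|Y|^2\Big\}.
\]
So $\nu_N$ has density proportional to $e^{\beta N\Phi_N}$, where $\Phi_N=\Phi+W_N/\sqrt N$. Moreover, on the first $N$ spins,
\begin{equation}\label{mix}
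\mu_N=\int\bigotimes_ip(Y,\xi_i)\ \nu_N(dY).
\end{equation}

Almost surely $N^{-1}\sum_{i\le N}|\xi_i|\le2\sqrt m$ for large $N$. Then (\ref{lip}) gives $\Phi_N(Y)-\Phi_N(0)\le-|Y|^2/4$ outside $B$, and $\Phi_N(Y)-\Phi_N(0)\ge-C/N$ for $|Y|\le1/N$. Hence $\nu_N(B)\to1$ almost surely.

By Lemma \ref{clt}, Skorokhod's representation theorem and Lemma \ref{laplace}, the pair $(\omega,\nu_N)$ converges in law to $(\omega,\cL[Y^*])$. The right side of (\ref{mix}), taken over all sites, is a continuous function of $(\omega,\nu_N)$. This proves (i).

(ii) The covariance of $W$ is $O(m)$-invariant, and so is the law of the orbit $S_qY^*$. By Theorems \ref{three} and \ref{low}, $O(m)$ acts transitively on $\cM/S_q=\cT_r/S_q$. The only invariant law on this space is the image of Haar measure.

The $S_q$-orbit of a triangle state has $q(q-1)(q-2)$ elements. The product state of $Y\in\cM$ determines all the numbers $\xi_i\cdot(y_a-y_b)$. Almost surely the $\xi_i$ span $\R^m$, so by (\ref{sum}) the product state determines $Y$. The states in the mixture are therefore distinct.

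Finally, fix $Y\in\cT_r$ and $\ep>0$. Haar measure has full support, so
\[
\bP\Big(\liminf_Nd(\nu_N,\cL[Y])\le\ep\Big)\ge\limsup_N\bP\big(d(\nu_N,\cL[Y])<\ep\big)>0 .
\]
The event on the left is invariant under finite permutations of the $\xi_i$. By the Hewitt-Savage law it has probability one. Let $\ep\downarrow0$ along a sequence, and let $Y$ run through a countable dense subset of $\cT_r$. The set of limit points of $(\nu_N)$ is closed, so almost surely it contains every $\cL[Y]$ with $Y\in\cT_r$. By (\ref{mix}), $\mu_N\to\mu[Y,\omega]$ along the same subsequences.
\end{pf}

\end{document}
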